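\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\EF}{\mathbf{E}_{\mathbf{F}}}
\newcommand{\PF}{\mathbf{P}_{\mathbf{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Polling systems and multitype branching processes in random environment: regularly varying tails of the final product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the total final product of a multitype branching process in an iid random environment, assuming that its mean given the environment is finite. We find a necessary and sufficient condition for its tail, divided by a given regularly varying function of index $-\beta<0$, to converge for every initial population, and we compute the limit. For $\beta>1$ nothing else is assumed; for $\beta\le1$ a conditional moment bound is needed. When the conditional mean has a Pareto tail of index at most one, we also obtain asymptotics under hypotheses on the means alone. The results are applied to busy periods of polling systems.
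\end{abstract}

\section{Polling systems of branching type\label{SecIntro}}

A single server visits $m$ stations in cyclic order and loses no time in passing from one to the next. At the beginning of each cycle a \emph{regime} is drawn, independently of the past and always from the same law. It fixes the input, the service and the routing for that cycle. The system is of \emph{branching type} if, given the regime, each customer found by the server is replaced, independently of the others, by a random group of new customers and leaves a nonnegative amount of a \emph{final product}. We are interested in the total product $\Phi$ of a busy period.

\begin{example}\label{ExGated}
(Gated service, see \cite{Vat}.) At station $i$ the server serves the customers present on its arrival. Their service times are iid copies of a positive variable $\tau_i$. Meanwhile new customers join station $j$ in a Poisson flow of intensity $\lambda_{ij}$. A served customer moves to station $j$ with probability $\gamma_{ij}$ and otherwise leaves. The regime consists of the $\lambda_{ij}$, the $\gamma_{ij}$ and the laws of the $\tau_i$. If the product of a customer is its service time, then $\Phi$ is the length of the busy period.
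\end{example}

Resing \cite{Res} identified branching type systems in a fixed regime with multitype branching processes. MacPhee, Menshikov, Petritis and Popov \cite{MMPP} studied the moments of the emptying time under random regimes and exponential service. Vatutin \cite{Vat} reduced the general model to a multitype branching process in random environment and proved that
\[
\PP(\Phi>y)\sim Cy^{-\kappa}.
\]
His theorem assumes positivity of products of the mean matrices and moment bounds for the offspring and the final product. It also assumes Condition T, which says that the mean of $\Phi$ given the environment has a Pareto tail.

Our aim is to replace these sufficient conditions by a criterion, and $y^{-\kappa}$ by an arbitrary regularly varying function of index $-\beta$. The criterion involves one generation of branching only, all later generations being replaced by their conditional means. For $\beta>1$ it needs no positivity, irreducibility or further moment hypotheses, and the limit relation in Condition T becomes a conclusion. For $\beta\le1$ it needs a conditional moment bound. It contains the theorem of \cite{Vat} for every $\kappa$. It also covers large values of $\Phi$ caused by a single customer, alone or together with the environment.

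We then examine what happens under Condition T with $\kappa\le1$ when the conditional moment bound is dropped and the means have a moment of order greater than $\kappa$. For $\kappa<1$ the tail is always regularly varying, although it need not be of Pareto form. For $\kappa=1$ and irreducible types we find the asymptotics of the truncated mean of $\Phi$.

The paper is arranged as follows. Section \ref{SecModel} defines the branching process and Section \ref{SecLim} states the results. Section \ref{SecAux} collects auxiliary facts. Sections \ref{SecPop} and \ref{SecProd} contain estimates for the population and for the final product. The theorems are proved in Sections \ref{SecProof1} and \ref{SecProof2}, and Section \ref{SecPoll} returns to polling systems.

\section{Branching processes in random environment with a final product\label{SecModel}}

For a vector or a matrix, $|\cdot|$ denotes the sum of the absolute values of its entries. Populations are row vectors, $e_1,\dots,e_m$ are the coordinate vectors, and $\mathbb R_+=[0,\infty)$.

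\begin{definition}
The environment $\mathbf F=(\mathbf F_n)_{n\ge0}$ is an iid sequence of $m$-tuples $(F_n^{(1)},\dots,F_n^{(m)})$ of probability laws on $\mathbb N_0^m\times\mathbb R_+$. Given $\mathbf F$, the pairs $(\xi_i(n;k),\varphi_i(n;k))$ are independent, with laws $F_n^{(i)}$. Under $\PP_z$ we put $Z(0)=z\in\mathbb N_0^m$, $\Phi(0)=0$ and
\[
\bigl(Z(n+1),\,\Phi(n+1)-\Phi(n)\bigr)=\sum_{i=1}^m\sum_{k=1}^{Z_i(n)}\bigl(\xi_i(n;k),\varphi_i(n;k)\bigr).
\]
The total final product is $\Phi=\Phi(\infty)=\lim_n\Phi(n)$.
\end{definition}

We write $\xi_i=(\xi_{i1},\dots,\xi_{im})$ and $\varphi_i$ for $\xi_i(0;1)$ and $\varphi_i(0;1)$. The symbols $\PF$ and $\EF$ refer to conditioning on the whole environment. Let $A_n$ be the matrix with rows $\EF\xi_i(n;1)$, and let $C_n$ be the column with entries $\EF\varphi_i(n;1)$. Put $A=(a_{ij})=A_0$, $C=C_0$ and
\[
\Pi_{k,n}=A_k\cdots A_{n-1},\qquad \Xi_k=\sum_{n\ge k}\Pi_{k,n}C_n,\qquad \Xi=\Xi_0,
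\]
where $\Pi_{k,k}$ is the identity matrix $\mathrm{Id}$. Under $\PP_z$ we have $\EF\Phi=\ip z\Xi$.

\emph{Throughout the paper $A$, $C$ and $\Xi$ are finite a.s.} We also suppose that no component of $\Xi$ vanishes a.s. This is no restriction, since deleting such types does not change $\Phi$. The types are called \emph{irreducible} if the graph with an edge $i\to j$ whenever $\PP(a_{ij}>0)>0$ is strongly connected.

Introduce the variables
\[
M_n=\Phi(n)+\ip{Z(n)}{\Xi_n},\qquad M_\infty=\Phi,\qquad \eta_i=\varphi_i+\ip{\xi_i}{\Xi_1}.
\]
The vector $\Xi_n$ is distributed as $\Xi$ and is independent of $(Z(n),\Phi(n))$. Three properties will be used.
\begin{itemize}
\item Under $\PP_z$ and given $\mathbf F$, the variable $M_1$ has mean $M_0$. It is a sum of $|z|$ independent terms, $z_i$ of which are distributed as $\eta_i$.
\item Given $\mathbf F_0,\dots,\mathbf F_{n-1}$ and the process up to time $n$, the sequence $(M_{n+k}-\Phi(n))_{0\le k\le\infty}$ is distributed as $(M_k)$ under $\PP_{Z(n)}$.
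\item $M_n\to\Phi$ in probability, because $\EF\ip{Z(n)}{\Xi_n}=\ip z{\Pi_{0,n}\Xi_n}\to0$.
\end{itemize}

For one type, Pareto tails of the total population go back to Kesten, Kozlov and Spitzer \cite{KKS} in the geometric case. Afanasyev \cite{Afa} treated general offspring laws under moment assumptions, including one of $x\log x$ type; see also \cite{BD}. Life periods of multitype processes with immigration are studied under Condition T in \cite{Vat2}. Basrak and Kevei \cite{BK} and Kevei \cite{Kev2} give sufficient conditions for regular variation of the stationary law of a single-type process with immigration. In a constant environment, regularly varying busy periods and total progenies were studied by de Meyer and Teugels \cite{dMT} and by Asmussen and Foss \cite{AF}.

\section{Limit theorems for the final product\label{SecLim}}

Let $R$ be a positive function, regularly varying at infinity with index $-\beta<0$. Passing to an equivalent function, we take $R$ nonincreasing.

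\medskip
\textbf{Condition T$(R)$.} For every $x\in\mathbb R_+^m$ there is a finite limit
\[
l(x)=\lim_{y\to\infty}\PP(\ip x\Xi>y)/R(y).
\]

\textbf{Condition T.} Condition T$(R)$ holds with $R(y)=y^{-\kappa}$, $\kappa>0$, and $l(x)>0$ for $x\ne0$.

\medskip
The function $l$ is automatically continuous (Lemma \ref{LT}), so Condition T is the hypothesis used in \cite{Vat}. Kesten's theorem \cite{Kes} gives sufficient conditions for it. Series $\Xi$ whose tails have a nonconstant slowly varying factor appear in \cite{DK,DM,Kev1}.

Fix any $p\in(1,2]$ and put, for a nonnegative variable $Y$,
\[
Y^*=Y\quad\text{if }\beta>1,\qquad Y^*=(\EF Y^p)^{1/p}\quad\text{if }\beta\le1 .
\]
Conditional norms of this kind are used for one type in \cite{BK}. Our main result is the following criterion.

\begin{theorem}\label{TMain}
Let either $\beta>1$, or $\beta\le1$ and
\begin{equation}\label{star}
\PP(\eta_i^*>y)=O(R(y)),\qquad i=1,\dots,m.
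\end{equation}
Then the following statements are equivalent:

(a) for every $z\in\mathbb N_0^m$ there is a finite limit $V(z)=\lim_{y\to\infty}\PP_z(\Phi>y)/R(y)$;

(b) for every $z\in\mathbb N_0^m$ there is a finite limit
\[
h(z)=\lim_{y\to\infty}\PP_z\bigl(\Phi(1)+\ip{Z(1)}{\Xi_1}>y\bigr)/R(y).
\]
If they hold, then Condition T$(R)$ holds, and
\begin{equation}\label{Vformula}
V(z)=l(z)+\sum_{n=0}^\infty\EE_z\bigl[h(Z(n))-l(Z(n))\bigr],
\end{equation}
where the series converges absolutely. Moreover, $V(z)=l(z)+O(|z|^{\beta'})$ for some $\beta'<\beta$.

The limit $V(z)$ is positive if and only if $h(e_i)>0$ for some type $i$ which occurs with positive $\PP_z$-probability. It is positive whenever $l(z)>0$.
\end{theorem}

The next theorem makes the criterion explicit in four situations. When $\EE|\Xi|<\infty$, we denote by
\[
g(z)=\sum_{n\ge0}\EE_zZ(n)=z(\mathrm{Id}-\EE A)^{-1}
\]
the vector of expected total numbers of particles. It is finite by Lemma \ref{LGeom}.

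\begin{theorem}\label{TExpl}
1) Let $\PP(\varphi_i^*>y)=o(R(y))$ and $\EE(|\xi_i|^*)^{\beta+\delta}<\infty$ for all $i$ and some $\delta>0$; if $R(y)=y^{-\beta}$, then $\delta=0$ is allowed. Then Condition T$(R)$ implies (a) with
\[
V(z)=\lim_{n\to\infty}\EE_z\,l(Z(n)),
\]
and $V(z)>0$ if and only if $l(z)>0$. For $\beta>1$, Condition T$(R)$ is also necessary for (a).

2) Let Condition T hold with $\kappa>1$, and let $R(y)=y^{-\kappa}$. Then (a) holds if and only if $\EE|\xi_i|^\kappa<\infty$ for all $i$ and $y^\kappa\PP_z(\Phi(1)>y)$ has a finite limit for every $z$.

3) Let $\beta>1$ and $\PP(|\Xi|>y)=o(R(y))$. Then (a) holds if and only if the $m$ finite limits $h_i=\lim\PP(\eta_i>y)/R(y)$ exist. In this case $V(z)=\sum_ig_i(z)h_i$.

4) Let Condition T hold with $\kappa>1$, and let $\ell(y)\to\infty$ be slowly varying. Suppose that for all $i$
\[
\EE[l(\xi_i);|\xi_i|\le y]/\ell(y)\to h_i<\infty,\qquad \PP(\varphi_i>y)=o(y^{-\kappa}\ell(y)).
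\]
Then $y^\kappa\PP_z(\Phi>y)/\ell(y)\to\sum_ig_i(z)h_i$.
\end{theorem}

Part 1 with $R(y)=y^{-\kappa}$, $\delta=0$ and $p=2$ contains the main theorem of \cite{Vat}. Indeed, Condition T gives $\EE|A|^\kappa<\infty$ (Lemma \ref{LT}). For $\kappa>1$, the hypotheses of \cite{Vat} then give $\EE|\xi_i|^\kappa+\EE\varphi_i^\kappa<\infty$. For $\kappa\le1$, they include finite $\kappa$-th moments of $\varphi_i$ and of the conditional variances of $\xi_{ij}$ and $\varphi_i$. It remains to use
\[
Y^*\le\EF Y+(\mathrm{Var}_{\mathbf F}Y)^{1/2},\qquad \EE(\EF Y)^\kappa\le\EE Y^\kappa+\EE(\mathrm{Var}_{\mathbf F}Y)^{\kappa/2}.
\]

We now drop (\ref{star}) and impose hypotheses on the means only:
\begin{equation}\label{means}
\text{Condition T holds with }\kappa\le1,\quad \EE(|A|+|C|)^s<\infty\text{ for some }s>\kappa .
\end{equation}
For $t>0$ put
\[
\zeta(t)=\inf\{n\ge0:|Z(n)|>t\},\qquad L_z(t)=\EE_z\,l(Z(\zeta(t))),
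\]
with the convention $Z(\infty)=0$.

\begin{theorem}\label{TSmall}
Let (\ref{means}) hold with $\kappa<1$, and let $z\ne0$. Then $L_z$ is positive, nonincreasing and slowly varying, and
\[
\PP_z(\Phi>y)\sim y^{-\kappa}L_z(y),\qquad y\to\infty .
\]
For $L_z(\infty)>0$ it is sufficient that
\begin{equation}\label{suff}
\EE[a_{ij}^{\kappa-1}\xi_{ij}\log^+\xi_{ij};\,a_{ij}>0]<\infty\quad\text{for all }i,j,
\end{equation}
and, if the types are irreducible, it is necessary that
\begin{equation}\label{nec}
\EE[|A|^{\kappa-1}\xi_{ij}\log^+\xi_{ij};\,a_{ij}>0]<\infty\quad\text{for all }i,j.
\end{equation}
\end{theorem}

Suppose that (\ref{means}) holds with $\kappa=1$ and the types are irreducible. By Lemma \ref{LT}, $l$ is linear and $l(x\EE A)=l(x)$, so $\EE A$ has Perron root $1$. Let $\pi$ be its positive left eigenvector with $\ip\pi{\EE C}=1$, and put
\[
\Gamma(y)=\sum_i\pi_i\EE[l(\xi_i);|\xi_i|>y],\qquad
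\Lambda(y)=\int_1^y\exp\Bigl(-\int_u^y\Gamma(t)\frac{dt}t\Bigr)\frac{du}u .
\]

\begin{theorem}\label{TOne}
Let (\ref{means}) hold with $\kappa=1$, let the types be irreducible, and let $z\neq0$. Then
\[
\EE_z\min(\Phi,y)\sim l(z)\Lambda(y),\qquad y\to\infty.
\]
If, in addition, $\PP(\varphi_i>y)=o(1/(y\log y))$ for all $i$, then $y\PP_z(\Phi>y)$ has a positive finite limit if and only if $\Gamma(y)\log y$ has a finite limit $b$. In this case
\[
\PP_z(\Phi>y)\sim\frac{l(z)}{(1+b)\,y}.
\]
\end{theorem}

\section{Auxiliary results\label{SecAux}}

The letters $K$ and $c$ denote positive constants whose values may change. They do not depend on the initial population unless this is indicated.

We use the following consequences of Karamata's theorem and Potter's bounds \cite[Section 1.5]{BGT}. Let $Y\ge0$ satisfy $\PP(Y>y)=O(R(y))$, and let $s>\beta$ and $\delta>0$. Then for $t,y\ge1$
\begin{equation}\label{Potter}
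\PP(tY>y)\le\EE\min(1,tY/y)^s\le Kt^{\beta+\delta}R(y),
\end{equation}
where $\delta=0$ is allowed if $R(y)=y^{-\beta}$. Also
\begin{equation}\label{Karamata}
\EE[Y;Y>y]\le KyR(y)\qquad\text{if }\beta>1 .
\end{equation}
If $\PP(Y>y)=o(R(y))$, then $\EE\min(1,Y/y)^s=o(R(y))$.

Let $\mathcal C$ be the class of nondecreasing Lipschitz functions equal to $0$ on $[0,1/2]$ and to $1$ on $[2,\infty)$. Put $c_f=\int f'(t)t^{-\beta}dt$. For $0\le a<\infty$,
\begin{equation}\label{test}
\frac{\PP(Y>y)}{R(y)}\to a\quad\Longleftrightarrow\quad\frac{\EE f(Y/y)}{R(y)}\to ac_f\ \text{ for all }f\in\mathcal C .
\end{equation}
One implication follows from $\EE f(Y/y)=\int f'(t)\PP(Y>ty)dt$. For the other, take $f$ increasing only on $[1-\eps,1]$, and then only on $[1,1+\eps]$.

\begin{lemma}\label{LSum}
Let $Y_1,\dots,Y_k\ge0$ have tails $O(R(y))$, and let $\PP(Y_i>y,Y_j>y)=o(R(y))$ for $i\ne j$. Then for $f\in\mathcal C$
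\[
\EE f\Bigl(\sum_iY_i/y\Bigr)=\sum_i\EE f(Y_i/y)+o(R(y)).
\]
\end{lemma}

\textbf{Proof}. For $a,b\ge0$ and $0<\eps<1/2$,
\[
|f(a+b)-f(a)-f(b)|\le K_f\,\eps\, I\{a+b>1/2\}+2I\{\min(a,b)>\eps\}.
\]
This gives the case $k=2$, and induction gives the rest. \done

The next inequality is the basis of Theorem \ref{TMain}. Its right-hand side is linear in the number of summands, however large $r$ is.

\begin{lemma}\label{LOne}
Let $r\ge2$, let $S$ be a finite sum of independent integrable variables $Y_k\ge0$, and let $\mu=\EE S$. Then
\[
\EE|e^{-S}-e^{-\mu}|^r\le K_r\sum_k\EE\min(Y_k,Y_k^{1+r/2}).
\]
\end{lemma}

\textbf{Proof}. Call the last sum $D$; we may suppose that $D\le1$. Put $Y_k'=Y_kI\{Y_k\le1\}$, $S'=\sum Y_k'$ and $\mu'=\EE S'$. Both $\PP(S\ne S')$ and $\mu-\mu'$ are at most $D$. Hence it suffices to estimate $\EE|e^{-S'}-e^{-\mu'}|^r$.

H\"older's inequality gives $\sum\EE(Y_k')^2\le(\mu')^{1-2/r}D^{2/r}$. By Rosenthal's inequality \cite{Ros},
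\[
\EE|S'-\mu'|^r\le K_r\Bigl(\sum_k\EE(Y_k')^r+\Bigl(\sum_k\EE(Y_k')^2\Bigr)^{r/2}\Bigr)\le K_r\bigl(1+(\mu')^{r/2-1}\bigr)D .
\]
Among the chords of $e^{-x}$, $x\ge0$, with one end at $\mu'$, the steepest has its other end at $0$. Therefore $|e^{-S'}-e^{-\mu'}|\le|S'-\mu'|/\max(1,\mu')$, and the assertion follows. \done

\begin{lemma}\label{LT}
Under Condition T$(R)$ the function $l$ is continuous and homogeneous of degree $\beta$. Under Condition T:

1) $c|x|^\kappa\le l(x)\le K|x|^\kappa$, and
\[
\omega(\theta):=\sup_{0<|x|\le2\theta}\Bigl|\frac{\PP(\ip x\Xi>1)}{l(x)}-1\Bigr|\to0,\qquad\theta\to0;
\]

2) $l(x)=\int\ip xv^\kappa\sigma(dv)$ for a finite measure $\sigma$ on $\{v\in\mathbb R_+^m:|v|=1\}$;

3) $\EE|A|^\kappa<\infty$, and $\EE\, l(xA)=l(x)$ provided that $\EE|C|^\kappa<\infty$.
\end{lemma}

\textbf{Proof}. Homogeneity and coordinatewise monotonicity of $l$ are clear. A union bound gives
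\[
l(x+x')\le(1-\eps)^{-\beta}l(x)+K\eps^{-\beta}|x'|^\beta,\qquad0<\eps<1,
\]
and continuity follows. Coordinatewise monotone functions which converge to a continuous limit do so uniformly on $[0,1]^m$. This yields 1).

By Condition T, $(1-u/\kappa)\EE\ip x\Xi^u\to l(x)$ as $u\uparrow\kappa$. In particular, the measures $(1-u/\kappa)\EE[|\Xi|^u;\Xi/|\Xi|\in dv]$ have bounded masses. Any weak limit point of them serves as $\sigma$.

Finally, $\ip x\Xi=\ip xC+\ip{xA}{\Xi_1}$. Fatou's lemma gives $\EE\, l(xA)\le l(x)$, so $\EE|A|^\kappa<\infty$. By dominated convergence, $y^\kappa\PP(\ip{xA}{\Xi_1}>y)\to\EE\, l(xA)$. If $\EE|C|^\kappa<\infty$, the term $\ip xC$ has tail $o(y^{-\kappa})$ and does not affect the limit. \done

\section{Properties of the underlying branching process\label{SecPop}}

\begin{lemma}\label{LGeom}
If $0<q\le1$ and $\EE|\Xi|^q<\infty$, then there is $\rho\in(0,1)$ such that
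\[
\EE_z|Z(n)|^q\le\EE|z\Pi_{0,n}|^q\le K|z|^q\rho^n .
\]
\end{lemma}

\textbf{Proof}. The first bound is Jensen's inequality. The vector $\Pi_{0,n}\Xi_n$ is a remainder of the series $\Xi$, so $\EE|\Pi_{0,n}\Xi_n|^q$ is finite and tends to zero. By independence it is at least $\EE(\Pi_{0,n})_{ij}^q\,\EE\ip{e_j}\Xi^q$ for all $i,j$, and the last factor is positive. Thus the submultiplicative sequence $\EE|\Pi_{0,n}|^q$ is finite and tends to zero. Hence it decays geometrically. \done

Given $\mathbf F$, both $Z(n)$ and $\Phi$ are sums of independent integrable contributions of the initial particles, whose laws depend only on their types. By the law of large numbers, if $t\to\infty$ and $w/t\to x$, then under $\PP_w$
\begin{equation}\label{LLN}
Z(n)/t\to x\Pi_{0,n},\qquad\Phi/t\to\ip x\Xi\qquad\text{in distribution.}
\end{equation}

\begin{lemma}\label{LSlow}
Let (\ref{means}) hold and $z\ne0$. Then $l(Z(n))$ is a supermartingale. The function $L_z$ is nonincreasing and slowly varying, $0<L_z\le l(z)$, and $L_z\equiv l(z)$ if $\kappa=1$. Further,
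\begin{equation}\label{Green}
\sum_n\PP_z(|Z(n)|>t)\le K\min\bigl(t^{-\kappa}L_z(t),\,(|z|/t)^{\kappa/2}\bigr),\qquad t>0,
\end{equation}
and for each $u>\kappa$
\begin{equation}\label{Gs}
G_u(t):=\EE_z\sum_{n<\zeta(t)}|Z(n)|^u\le K_{z,u}\,t^{u-\kappa}L_z(t),\qquad t\ge1 .
\end{equation}
\end{lemma}

\textbf{Proof}. By Lemma \ref{LT}, $l$ is concave, so $\EE_w\,l(Z(1))\le\EE\, l(wA)=l(w)$. Equality holds if $\kappa=1$. Optional stopping gives $L_w\le l(w)$. Monotonicity now follows from
\begin{equation}\label{LMarkov}
L_z(t')=\EE_zL_{Z(\zeta(t))}(t'),\qquad t'\ge t .
\end{equation}
Lemma \ref{LGeom} with $q=\kappa/2$ shows that
\begin{equation}\label{rest}
\EE_w[l(Z(n));n<\zeta(t)]\le K(t|w|)^{\kappa/2}\rho^n .
\end{equation}
Thus $L_w(t)=\lim_n\EE_w\,l(Z(n\wedge\zeta(t)))$, which equals $l(w)$ if $\kappa=1$. If $L_z(t)$ were zero, we would have $|z\Pi_{0,n}|=\EF|Z(n)|\le t$ a.s. Then $l(z)=\EE\, l(z\Pi_{0,n})\le K(t|z|)^{\kappa/2}\rho^n$ for all $n$, which is impossible.

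In view of (\ref{LMarkov}), slow variation follows once we show that $L_w(2t)/l(w)\to1$ as $t\to\infty$, uniformly in $|w|>t$. The ratio equals $1$ if $|w|>2t$. For $t<|w|\le2t$, the supermartingale property and (\ref{rest}) give
\[
L_w(2t)\ge\EE_w[l(Z(n));\zeta(2t)\le n]\ge\EE_w\,l(Z(n))-Kt^\kappa\rho^n .
\]
Along any sequence with $w/t\to x$, relation (\ref{LLN}) and Fatou's lemma give $\liminf t^{-\kappa}\EE_w\,l(Z(n))\ge\EE\, l(x\Pi_{0,n})=l(x)$. Letting $n\to\infty$ and using compactness, we obtain the claim.

The second bound in (\ref{Green}) follows from Lemma \ref{LGeom} and Markov's inequality. For an initial state $w$ with $|w|>t$ it is at most $Kt^{-\kappa}l(w)$. Restarting the process at $\zeta(t)$ gives the first bound. Consequently
\[
G_u(t)\le Ku\int_0^tv^{u-1-\kappa}L_z(v)\,dv,
\]
and Karamata's theorem gives (\ref{Gs}). \done

\section{Approximation of the accumulated product\label{SecProd}}

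Replacing the late generations by their conditional means is an idea of \cite{KKS}, used also in \cite{BD,Vat}. In the first lemma we measure the error through $e^{-M_n/y}$. This allows us to control it by moments of the population of order at most one, whatever the value of $\beta$.

\begin{lemma}\label{LKey}
Let $\beta>0$ and let (\ref{star}) hold. Then $\PP(|\Xi|>y)=O(R(y))$. There are $\beta'\in(0,\beta)$ and $\rho_1\in(0,1)$ such that for all $z$, $f\in\mathcal C$ and $0\le n<k\le\infty$
\begin{gather}
\limsup_{y\to\infty}\frac{\EE_z|f(M_k/y)-f(M_n/y)|}{R(y)}\le K_f|z|^{\beta'}\rho_1^n,\label{key1}\\
\lim_{b\to\infty}\limsup_{y\to\infty}\frac{\EE_z[\,|f(M_k/y)-f(M_n/y)|;\,\Phi(n)+|Z(n)|>b\,]}{R(y)}=0,\label{key2}\\
\sum_{j\ge0}\EE_z|Z(j)|^{\beta'}<\infty .\label{key3}
\end{gather}
\end{lemma}

\textbf{Proof}. We have $\ip{e_i}\Xi=\EF\eta_i$. If $\beta\le1$, this is at most $\eta_i^*$. If $\beta>1$, Jensen's inequality and (\ref{Karamata}) give
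\begin{equation}\label{Jensen}
y\PP(\EF\eta_i>2y)\le\EE(\eta_i-y)^+=O(yR(y)).
\end{equation}
In both cases $\PP(|\Xi|>y)=O(R(y))$.

Put $\Delta_{n,k}=|e^{-M_k/y}-e^{-M_n/y}|$. We claim that for some $r\ge2$ and some $q\in(0,1]$ with $q<\beta$
\begin{equation}\label{step}
\EE_w\Delta_{0,1}^r\le K|w|^qR(y),\qquad w\in\mathbb N_0^m,\ y\ge1 .
\end{equation}
Apply Lemma \ref{LOne} conditionally on $\mathbf F$. If $\beta>1$, take $r=2\beta$ and $q=1$. Then
\[
\EE_w\Delta_{0,1}^r\le K\sum_iw_i\,\EE\min\bigl(\eta_i/y,(\eta_i/y)^{1+\beta}\bigr),
\]
and (\ref{step}) follows from (\ref{Potter}) and (\ref{Karamata}). If $\beta\le1$, take $r=2$. Since $\Delta_{0,1}\le1$ and $\min(x,x^2)\le x^p$, estimate (\ref{Potter}) gives
\[
\EE_w\Delta_{0,1}^2\le K\sum_i\EE\min\bigl(1,|w|^{1/p}\eta_i^*/y\bigr)^p\le K|w|^{(\beta+\delta)/p}R(y).
\]
For small $\delta$ we may take $q=(\beta+\delta)/p$. This proves the claim.

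As $q<\beta$, Lemma \ref{LGeom} applies. The Markov property, the bound $e^{-\Phi(j)/y}\le1$ and (\ref{step}) yield $\EE_z\Delta_{j,j+1}^r\le K|z|^q\rho^jR(y)$. By Minkowski's inequality, and bounded convergence if $k=\infty$,
\begin{equation}\label{many}
\EE_z\Delta_{n,k}^r\le K|z|^q\rho^nR(y).
\end{equation}
If $M_0\le y/8$ and $M_n>y/4$, then $\Delta_{0,n}\ge c$. Hence
\begin{equation}\label{Mtail}
\sup_n\PP_z(M_n>y/4)\le\PP(|z||\Xi|>y/8)+K|z|^qR(y).
\end{equation}
The upper limit of the right-hand side divided by $R(y)$ is at most $K|z|^\beta$.

A function $f\in\mathcal C$ is a Lipschitz function of $e^{-x}$. Moreover, if $M_n\le y/4$ and $f(M_k/y)\neq f(M_n/y)$, then $M_k>y/2$, and so $\Delta_{n,k}\ge c$. Therefore
\[
|f(M_k/y)-f(M_n/y)|\le K_f\bigl(\Delta_{n,k}I\{M_n>y/4\}+\Delta_{n,k}^r\bigr).
\]
By H\"older's inequality, the expectation of the left-hand side over an event $B$ is at most
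\[
K_f\bigl(\EE_z[\Delta_{n,k}^r;B]\bigr)^{1/r}\,\PP_z(M_n>y/4)^{1-1/r}+K_f\,\EE_z[\Delta_{n,k}^r;B].
\]
Taking for $B$ the sure event, we get (\ref{key1}) with $\beta'=q/r+\beta(1-1/r)$ and $\rho_1=\rho^{1/r}$. For $B=\{\Phi(n)+|Z(n)|>b\}$, the Markov property and (\ref{many}) give
\[
\EE_z[\Delta_{n,k}^r;B]\le KR(y)\,\EE_z[|Z(n)|^q;B],
\]
and (\ref{key2}) follows.

Finally, let $\beta'<u<\beta$. By (\ref{Mtail}), $\sup_j\EE_zM_j^u<\infty$. Since $M_j\ge Z_i(j)\ip{e_i}{\Xi_j}$ with independent factors, also $\sup_j\EE_z|Z(j)|^u<\infty$. H\"older's inequality between the orders $q$ and $u$ shows that $\EE_z|Z(j)|^{\beta'}$ decays geometrically. \done

For Theorems \ref{TSmall} and \ref{TOne} we stop the process when it first exceeds a level, as in \cite{KKS,Vat}. Here the level is proportional to $y$, so the law of large numbers suffices after the stopping time.

\begin{lemma}\label{LRestart}
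Let Condition T hold, $0<\eps<\theta<1/4$ and $\zeta=\zeta(\eps y)$. Put
\begin{align*}
J&=\EE_z[l(Z(\zeta));|Z(\zeta)|\le\theta y],\\
D&=y^\kappa\PP_z(\Phi(\zeta)>\theta y)+y^\kappa\PP_z(|Z(\zeta)|>\theta y).
\end{align*}
Then for all large $y$
\[
|y^\kappa\PP_z(\Phi>y)-J|\le\omega_1(\theta)J+D,
\]
where $\omega_1$ does not depend on $\eps$, and $\omega_1(\theta)\to0$ as $\theta\to0$.
\end{lemma}

\textbf{Proof}. Let $y\to\infty$ and $w/y\to x$, where $\eps\le|x|\le\theta$. By (\ref{LLN}) and Lemma \ref{LT},
\begin{align*}
\liminf\PP_w(\Phi>y)&\ge(1-\omega(\theta))\,l(x),\\
\limsup\PP_w(\Phi>(1-\theta)y)&\le(1+\omega(\theta))(1-2\theta)^{-\kappa}\,l(x).
\end{align*}
By compactness, for a suitable $\omega_1$, all large $y$ and all $w$ with $\eps y<|w|\le\theta y$, both probabilities differ from $y^{-\kappa}l(w)$ by at most $\omega_1(\theta)y^{-\kappa}l(w)$.

Now use the Markov property at $\zeta$. For the lower bound, note that $\Phi\ge\Phi-\Phi(\zeta)$. For the upper bound, note that outside the two events in $D$ the inequality $\Phi>y$ forces $\zeta<\infty$, $|Z(\zeta)|\le\theta y$ and $\Phi-\Phi(\zeta)>(1-\theta)y$. \done

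\section{Proofs of Theorems \ref{TMain} and \ref{TExpl}\label{SecProof1}}

\textbf{Proof of Theorem \ref{TMain}}. Assume (a) or (b). Put $k=\infty$ and $W=V$ in the first case, and $k=1$ and $W=h$ in the second. Thus $\PP_w(M_k>y)/R(y)\to W(w)$ for all $w$.

Condition (\ref{star}) holds for $\beta>1$ as well. Under (b) this is immediate. Under (a) it follows as in (\ref{Jensen}), because $\eta_i=\EE_{e_i}[\Phi\,|\,\mathbf F,\xi_i,\varphi_i]$. So Lemma \ref{LKey} applies.

\emph{Condition T$(R)$.} Fix $z\in\mathbb N_0^m$ and $f\in\mathcal C$. Let $a$ be the upper or the lower limit of $\EE f(\ip z\Xi/y)/R(y)$. Apply (\ref{key1}) with $n=0$ to the initial state $tz$, $t\in\mathbb N$. By (\ref{test}) and regular variation,
\[
|c_fW(tz)-t^\beta a|\le K_f|tz|^{\beta'} .
\]
Divide by $t^\beta$ and let $t\to\infty$. We find that $l(z):=\lim_tt^{-\beta}W(tz)$ exists, and that $a=c_fl(z)$ for both choices of $a$. By (\ref{test}), the limit in Condition T$(R)$ exists at $z$. The case $t=1$ gives
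\begin{equation}\label{Wl}
|W(z)-l(z)|\le K|z|^{\beta'} .
\end{equation}
By scaling, the limit exists at rational points. For any $x\in\mathbb R_+^m$ and $\eps>0$ there is a rational $x'$ with $x'\le x\le(1+\eps)x'$, so the limit exists at $x$.

\emph{Increments.} We show that for every $n$
\begin{equation}\label{incr}
\frac{\EE_z[f(M_{n+k}/y)-f(M_n/y)]}{R(y)}\to c_f\,\EE_z\bigl[W(Z(n))-l(Z(n))\bigr].
\end{equation}
The right-hand sides are absolutely summable in $n$, by (\ref{Wl}) and (\ref{key3}). Let $B_w=\{Z(n)=w,\ \Phi(n)+|w|\le b\}$. By the Markov property, $\EE_z[f(M_{n+k}/y);B_w]$ lies between
\[
\PP_z(B_w)\,\EE_wf(M_k/y)\quad\text{and}\quad\PP_z(B_w)\,\EE_wf((b+M_k)/y).
\]
Divided by $R(y)$, both bounds tend to $\PP_z(B_w)c_fW(w)$. The same argument applies to $M_n$, with $l$ in place of $W$. Sum over the finitely many $w$ with $|w|\le b$, and let $b\to\infty$ using (\ref{key2}). This proves (\ref{incr}).

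\emph{Equivalence.} If (b) holds, sum (\ref{incr}) over $n<N$ and estimate $\EE_z|f(\Phi/y)-f(M_N/y)|$ by (\ref{key1}). Letting $N\to\infty$ and using (\ref{test}), we obtain (a) and (\ref{Vformula}). If (a) holds, then (\ref{incr}) with $n=1$ and (\ref{test}) give (b), with
\[
h(z)=V(z)-\EE_z[V(Z(1))-l(Z(1))].
\]

\emph{Positivity.} Let $\mathcal S$ be the set of types that occur with positive $\PP_z$-probability. Let $\mathcal Z$ be the set of populations consisting of such types. The process cannot leave $\mathcal Z$.

Suppose that $V(z)=0$. Since $\PP_z(\Phi>y)\ge\PP_z(Z_i(n)\ge1)\PP_{e_i}(\Phi>y)$, we have $V(e_i)=0$ for $i\in\mathcal S$. A union bound gives $V=0$ on $\mathcal Z$, and hence $l=0$ on $\mathcal Z$. In particular $l(z)=0$, and (\ref{Vformula}) shows that $h(e_i)\le V(e_i)=0$ for $i\in\mathcal S$.

Conversely, if $h(e_i)=0$ for all $i\in\mathcal S$, then $h$ and $l$ vanish on $\mathcal Z$ for the same reasons. By (\ref{Vformula}), $V(z)=0$. \done

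\textbf{Proof of Theorem \ref{TExpl}}. 1) Assume Condition T$(R)$, and first let $\beta\le1$. Decrease $\delta$ so that $\beta+\delta\le p$. We have $\eta_i^*\le\varphi_i^*+|\xi_i|^*|\Xi_1|$, where the last two factors are independent. So (\ref{star}) follows from (\ref{Potter}). Moreover, $\EE|\xi_i|^{\beta+\delta}<\infty$ by Jensen's inequality, and
\[
\PP(\varphi_i>y)\le\EE\min(1,\varphi_i^*/y)^p=o(R(y)).
\]
For $\beta>1$ the last two facts are hypotheses.

In both cases, (\ref{Potter}) and dominated convergence give (b) with $h(z)=\EE_z\,l(Z(1))$, and the series (\ref{Vformula}) telescopes. If $V(z)>0$, then $l(e_j)>0$ and $\PP((z\Pi_{0,n})_j>0)>0$ for some $j$ and $n$. Hence $l(z)>0$, because $\ip z\Xi\ge(z\Pi_{0,n})_j\ip{e_j}{\Xi_n}$. The remaining assertions are part of Theorem \ref{TMain}.

2) If (b) holds, Fatou's lemma gives $\EE\, l(\xi_i)\le h(e_i)$. So in either direction we may assume that $\EE|\xi_i|^\kappa<\infty$ and $\PP_z(\Phi(1)>y)=O(y^{-\kappa})$. Then $y^\kappa\PP_z(\ip{Z(1)}{\Xi_1}>y)\to\EE_z\,l(Z(1))$, and
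\[
y^\kappa\PP_z\bigl(\Phi(1)>y,\ \ip{Z(1)}{\Xi_1}>y\bigr)\le K\EE_z[|Z(1)|^\kappa;\Phi(1)>y]\to0 .
\]
By Lemma \ref{LSum} and (\ref{test}), statement (b) is equivalent to the convergence of $y^\kappa\PP_z(\Phi(1)>y)$ for all $z$.

3) Here $l=0$, and (b) implies that the $h_i$ exist. Conversely, suppose that they exist. Let $\eta$ and $\eta'$ be the terms of $M_1$ that belong to two different particles. They are independent given $\mathbf F$, and $\PF(\eta'>y)\le|\Xi|/y$. Hence for every $\eps>0$
\[
\PP(\eta>y,\eta'>y)\le\eps\PP(\eta>y)+\PP(|\Xi|>\eps y).
\]
The left-hand side is therefore $o(R(y))$. Lemma \ref{LSum} gives (b) with $h(z)=\sum_iz_ih_i$, and (\ref{Vformula}) gives $V$.

4) Put $R(y)=y^{-\kappa}\ell(y)$, so that $\PP(|\Xi|>y)=o(R(y))$. We have
\[
\PP(y<|\xi_i|\le2y)\le Ky^{-\kappa}\EE[l(\xi_i);y<|\xi_i|\le2y]=o(R(y)).
\]
Summation over dyadic intervals gives $\PP(|\xi_i|>y)=o(R(y))$. By Lemma \ref{LT}, the probability $\PP(\ip{\xi_i}{\Xi_1}>y,\,|\xi_i|\le\theta y)$ equals $y^{-\kappa}\EE[l(\xi_i);|\xi_i|\le\theta y]$ up to a relative error $\omega(\theta)$. Letting $y\to\infty$ and then $\theta\to0$, we get $\PP(\eta_i>y)/R(y)\to h_i$. Now part 3 applies. \done

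\section{Proofs of Theorems \ref{TSmall} and \ref{TOne}\label{SecProof2}}

In this section $z\neq0$ is fixed, and constants may depend on it. We keep the notation $\zeta$, $J$, $D$ of Lemma \ref{LRestart} and take $\eps y\ge|z|$.

\medskip
\textbf{Proof of Theorem \ref{TSmall}}. We may assume that $s\le1$ in (\ref{means}). Subadditivity of $x^s$, Jensen's inequality and (\ref{Gs}) give
\[
\EE_z\bigl[\Phi(\zeta)^s+|Z(\zeta)|^s\bigr]\le\EE(|C|^s+|A|^s)\,G_s(\eps y)\le K(\eps y)^{s-\kappa}L_z(\eps y).
\]
By Markov's inequality, both $D$ and $L_z(\eps y)-J$ are at most $K\theta^{-s}\eps^{s-\kappa}L_z(\eps y)$. Also $L_z(\eps y)\sim L_z(y)$ by Lemma \ref{LSlow}. In Lemma \ref{LRestart} let $y\to\infty$, then $\eps\to0$, and then $\theta\to0$. This gives $y^\kappa\PP_z(\Phi>y)\sim L_z(y)$.

To study $L_z(\infty)$, put $S=\ip{Z(1)}v$ and $\mu=\EF S=\ip{wA}v$ under $\PP_w$. By Lemma \ref{LT},
\[
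d(w):=l(w)-\EE_w\,l(Z(1))=\int\EE\bigl[\mu^\kappa-\EF S^\kappa\bigr]\sigma(dv),
\]
and the expression in brackets is nonnegative.

\emph{Sufficiency of (\ref{suff}).} Obtain $S'$ from $S$ by discarding the $\xi_{ij}(0;k)$ that exceed $|w|^{1/2}$, and let $\mu'=\EF S'$. Since $\mu\ge w_ia_{ij}v_j$, we have for $\mu>0$
\[
\mu^\kappa-(\mu')^\kappa\le\mu^{\kappa-1}(\mu-\mu')\le|w|^\kappa\sum_{i,j:\,a_{ij}>0}a_{ij}^{\kappa-1}\EF[\xi_{ij};\xi_{ij}>|w|^{1/2}].
\]
Each particle contributes at most $|w|^{1/2}$ to $S'$, so
\[
(\mu')^\kappa-\EF(S')^\kappa\le(\mathrm{Var}_{\mathbf F}S')^{\kappa/2}\le(|w|^{3/2}|A|)^{\kappa/2}.
\]
Thus (\ref{suff}) gives $d(w)\le|w|^\kappa\psi(|w|)$, where $\psi$ is nonincreasing and $\sum_{k\ge0}\psi(2^k)<\infty$. By (\ref{rest}) and (\ref{Green}),
\[
l(w)-L_w(\infty)\le\sum_n\EE_w\,d(Z(n))\le K|w|^\kappa\sum_{k\ge0}\psi(2^k)\min\bigl(1,(2^k/|w|)^{\kappa/2}\bigr).
\]
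The last sum tends to zero as $|w|\to\infty$. So there is $t_0$ such that $L_w(\infty)\ge l(w)/2$ for $|w|>t_0$. By (\ref{LMarkov}), $L_z(\infty)\ge L_z(t_0)/2>0$.

\emph{Necessity of (\ref{nec}).} Fix $i$ and $j$. For $\mu>0$, the quantity $\mu^\kappa+\kappa\mu^{\kappa-1}(S-\mu)-S^\kappa$ is nonnegative. It is at least $\frac\kappa2\mu^{\kappa-1}S$ when $S>K\mu$, for a large $K$. Also $\mu\le|w||A|$, and $\sigma\{v:v_j>c\}>0$ for some $c$ because $l(e_j)>0$. Therefore, for $w\ne0$,
\begin{equation}\label{dlow}
d(w)\ge c\,w_i|w|^{\kappa-1}\psi_{ij}(K|w|),\qquad\psi_{ij}(t):=\EE[|A|^{\kappa-1}\xi_{ij};\xi_{ij}>t|A|].
\end{equation}

Suppose that $L_z(\infty)>0$. Letting $t\to\infty$ in $L_z(t)\le\EE_z\,l(Z(n\wedge\zeta(t)))$, we see that $c\le\EE_z|Z(n)|^\kappa\le K$ for all $n$. By irreducibility, each type $j'$ has descendants of type $i$ in some generation $k<m$ with positive probability. Concavity of $x^\kappa$ then gives $\EE_wZ_i(k)^\kappa\ge cw_{j'}^\kappa$. Consequently
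\[
\sum_{k<m}\EE_zZ_i(n+k)^\kappa\ge c\qquad\text{for all }n .
\]
Since $\EE_z|Z(n)|^s\le|z|^s(\EE|A|^s)^n$, there is $B>1$ such that $\EE_z[|Z(n)|^\kappa;|Z(n)|>B^n]\to0$. Apply H\"older's inequality to $Z_i^\kappa=(Z_i|Z|^{\kappa-1})^\kappa(|Z|^\kappa)^{1-\kappa}$. It shows that among any $m$ consecutive large values of $n$ there is one with
\[
\EE_z\bigl[Z_i(n)|Z(n)|^{\kappa-1};\,0<|Z(n)|\le B^n\bigr]\ge c .
\]
As $\sum_n\EE_z\,d(Z(n))\le l(z)$, estimate (\ref{dlow}) and the monotonicity of $\psi_{ij}$ give $\sum_n\psi_{ij}(KB^n)<\infty$. This is (\ref{nec}) with $\log^+(\xi_{ij}/|A|)$ in place of $\log^+\xi_{ij}$. Since $\EE|A|^\kappa\log^+|A|<\infty$, condition (\ref{nec}) follows. \done

\textbf{Proof of Theorem \ref{TOne}}. We may assume that $s\le2$. Put
\[
Q(y)=\EE_z\min(\Phi,y),\qquad\chi(y)=y\sum_i\EE\min\bigl(1,(|\xi_i|+\varphi_i)/y\bigr)^2 .
\]
Then $\int_0^\infty\chi(y)\,dy/y=2\sum_i\EE(|\xi_i|+\varphi_i)<\infty$. In the first three steps we show that for every $\delta>0$ and all large $y$
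\begin{equation}\label{flux}
|y\PP_z(\Phi>y)+\Gamma(y)Q(y)-l(z)|\le\delta+K_\delta Q(y)\chi(y).
\end{equation}

\emph{Step 1: the number of particles before the passage.} Let $S(t)=\sum_{n<\zeta(t)}|Z(n)|$ and $N(t)=\EE_z\sum_{n<\zeta(t)}Z(n)$. Lemma \ref{LGeom} with $q=1/2$ gives $\EE_wS(t)\le K(t|w|)^{1/2}$. By the Markov property and (\ref{Gs}),
\begin{equation}\label{Ssq}
\EE_zS(t)^2\le Kt^{1/2}G_{3/2}(t)\le Kt,\qquad t\ge1 .
\end{equation}
Since $L_z\equiv l(z)$, the means $\EE_z|Z(\zeta(t))|$ are bounded. Restarting the process at $\zeta(\eps y)$, we get $|N(y)-N(\eps y)|\le K\eps^{-1/2}$.

Further, $N(t)(\EE A-\mathrm{Id})=\EE_zZ(\zeta(t))-z$ is bounded, and the left kernel of $\EE A-\mathrm{Id}$ is spanned by $\pi$. Hence $N(t)=\nu(t)\pi+O(1)$, where
\[
\nu(t)=\ip{N(t)}{\EE C}=\EE_z\Phi(\zeta(t))\uparrow\EE\ip z\Xi=\infty .
\]
We have $Q(y)\le\nu(y)+y\PP_z(\zeta(y)<\infty)\le\nu(y)+K$. For a lower bound, truncate the product of each particle at a level $B$, and use $\min(x,y)\ge x-x^2/y$ together with (\ref{Ssq}). This gives
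\[
Q(y)\ge\sum_iN_i(y)\EE\min(\varphi_i,B)-KB^2 .
\]
As $B$ is arbitrary, $Q(y)\sim\nu(y)$. Thus for fixed $\eps$
\begin{equation}\label{NQ}
N_i(\eps y)\sim\pi_iQ(y),\qquad i=1,\dots,m.
\end{equation}

\emph{Step 2: the overshoot.} Put $\mathcal E=Q(y)\chi(y)+\eps^{s-1}$. Write $Z(\zeta)=Z'+Z''$, where $Z''$ counts the particles born in families of size greater than $\theta y$. If a particle of a generation $n<\zeta$ has such a family, then $\zeta=n+1$. Hence
\[
\EE_z\,l(Z'')=\sum_iN_i(\eps y)\,\EE[l(\xi_i);|\xi_i|>\theta y].
\]
This is at most $l(z)$, so by (\ref{NQ}) it equals $Q(y)\Gamma(\theta y)+o(1)$. We also have $0\le\Gamma(\theta y)-\Gamma(y)\le K_\theta\chi(y)$ and $y\PP_z(Z''\ne0)\le K_\theta\mathcal E$.

Next let $U=\EE_z[|Z'|;|Z(\zeta)|>\theta y]$. Suppose that a generation has more than $\theta y$ members, and fix one of its families. Either this family or the union of the others has more than $\theta y/2$ members. Different families are independent given $\mathbf F$. So a parent generation $w$ contributes to $U$ at most
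\[
\theta y\sum_iw_i\PP\Bigl(|\xi_i|>\frac{\theta y}2\Bigr)+\EE\Bigl[|w||A|\min\Bigl(1,\frac{2|w||A|}{\theta y}\Bigr)\Bigr]\le K_\theta\bigl(|w|\chi(y)+|w|^sy^{1-s}\bigr).
\]
By (\ref{NQ}) and (\ref{Gs}), $U\le K_\theta\mathcal E$. Now $0\le l(z)-J-\EE_z\,l(Z'')\le KU$, and $y\PP_z(|Z(\zeta)|>\theta y)\le y\PP_z(Z''\neq0)+U/\theta$. Therefore
\begin{equation}\label{over}
|J+\Gamma(y)Q(y)-l(z)|+y\PP_z(|Z(\zeta)|>\theta y)\le K_\theta\mathcal E+o(1).
\end{equation}

\emph{Step 3: the product before the passage.} Truncate the product of each particle at $y$. This changes $\Phi(\zeta)$ with probability at most $KQ(y)\chi(y)/y$. The truncated sum is at most
\[
\Sigma_1+\Sigma_2+S(\eps y)\,\EE|C|,\qquad\Sigma_2=\sum_{n<\zeta}|Z(n)|\,(|C_n|-\EE|C|),
\]
where $\Sigma_1$ is the sum of the truncated products, each centered at its mean given $\mathbf F$. By orthogonality, $\EE_z\Sigma_1^2\le KyQ(y)\chi(y)$.

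For martingale differences $X_n$ and $1\le s\le2$ one has $\EE|\sum X_n|^s\le2\sum\EE|X_n|^s$ \cite{vBE}. Hence $\EE_z|\Sigma_2|^s\le KG_s(\eps y)\le K(\eps y)^{s-1}$. These bounds, (\ref{Ssq}) and Markov's inequality give
\[
y\PP_z(\Phi(\zeta)>\theta y)\le K_\theta\mathcal E .
\]
Insert this and (\ref{over}) into Lemma \ref{LRestart}, and note that $J\le l(z)$. Choosing first $\theta$ and then $\eps$ small, we obtain (\ref{flux}).

\emph{Step 4: integration.} Since $Q'(y)=\PP_z(\Phi>y)$ a.e., (\ref{flux}) is a linear differential equation for $Q$ with an error term. Variation of constants from a large point $y_0$ and the monotonicity of $Q$ yield
\[
|Q(y)-l(z)\Lambda(y)|\le K_{y_0}+\delta\Lambda(y)+K_\delta Q(y)\int_{y_0}^\infty\chi(u)\frac{du}u .
\]
Here $Q(y)\to\infty$, and $y_0$ may be chosen after $\delta$. Hence $Q(y)\sim l(z)\Lambda(y)$.

Suppose that $y\PP_z(\Phi>y)\to a\,l(z)$ with $0<a<\infty$. Then $\Lambda(e^t)\sim at$. Since $y\Lambda'(y)=1-\Gamma(y)\Lambda(y)$, we have for each $\delta>0$
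\[
\int_t^{(1+\delta)t}\Gamma(e^u)\Lambda(e^u)\,du=(1-a)\delta t+o(t).
\]
The function $\Gamma$ is nonincreasing and $\delta$ is arbitrary, so $t\Gamma(e^t)\to(1-a)/a$.

Conversely, let $\Gamma(y)\log y\to b<\infty$. By dominated convergence, $\Lambda(y)/\log y\to\int_0^1x^bdx=1/(1+b)$. For every $B>1$,
\[
y\PP(|\xi_i|>y)\le K\bigl(\Gamma(y)-\Gamma(By)\bigr)+K\Gamma(By)/B .
\]
Hence $\PP(|\xi_i|>y)=o(1/(y\log y))$. Together with the hypothesis on $\varphi_i$, this gives $\chi(y)\log y\to0$. Now (\ref{flux}) shows that
\[
y\PP_z(\Phi>y)\to l(z)-\frac{b\,l(z)}{1+b}=\frac{l(z)}{1+b}.
\]
\done

\section{Busy periods of polling systems with zero switchover times\label{SecPoll}}

We recall the correspondence from \cite[Section 8]{Vat}, which extends that of \cite{Res}. A generation is a cycle. A particle of type $i$ is a customer waiting at station $i$ when the cycle begins. Its children are those of its descendants who are waiting when the next cycle begins. Its product is the sum of its own product and those of its descendants served within the cycle. The total product of a busy period started by the customers $z$ then has the law of $\Phi$ under $\PP_z$.

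Thus Theorems \ref{TMain}--\ref{TOne} apply to polling systems whose associated processes satisfy their hypotheses. For gated service we obtain three kinds of behavior.

\begin{theorem}\label{TPoll}
In Example \ref{ExGated}, let there be finitely many regimes, each of positive probability, and let all $\lambda_{ij}$ be positive. Let the associated process satisfy Condition T with $\kappa>1$. Suppose that for some $\beta>1$, in each regime,
\[
y^\beta\PP(\tau_i>y)\to b_i\in[0,\infty),\qquad i=1,\dots,m,
\]
where the $b_i$ may depend on the regime, and some $b_i$ is positive in some regime. Then the length of a busy period started by $z\ne0$ satisfies
\[
\PP_z(\Phi>y)\sim c(z)\times
\begin{cases}
y^{-\beta},&\beta<\kappa,\\
y^{-\kappa}\log y,&\beta=\kappa,\\
y^{-\kappa},&\beta>\kappa,
\end{cases}
\qquad c(z)\in(0,\infty).
\]
\end{theorem}

\textbf{Proof}. Fix a regime, $a\in\{0,1\}$ and $v\in\mathbb R_+^m$. Let $\theta_{kj}$ be the number of customers that join station $j$ as a result of one service at station $k$. The variable $a\varphi_i+\ip{\xi_i}v$ is the total product of an auxiliary branching process in a constant environment. In that process a particle of type $k$ has $\theta_{kj}$ children of each type $j>k$, and its product is $a\tau_k+\sum_{j\le k}\theta_{kj}v_j$.

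The auxiliary process has at most $m$ generations, so its vector $\Xi$ is finite and nonrandom. Its variables $\eta_k$ have the form $a\tau_k+\sum_j\theta_{kj}v_{kj}$, with constants $v_{kj}\ge0$ and $v_{k1}=v_1$. Given $\tau_k$, the variable $\theta_{kj}$ differs by at most one from a Poisson variable with mean $\lambda_{kj}\tau_k$. The exponential bounds for Poisson deviations give
\[
y^\beta\PP\Bigl(a\tau_k+\sum_j\theta_{kj}v_{kj}>y\Bigr)\to b_k\Bigl(a+\sum_j\lambda_{kj}v_{kj}\Bigr)^\beta .
\]
Apply part 3 of Theorem \ref{TExpl} to the auxiliary process and average over the regimes. We find that the finite limits
\[
H_i(a,v)=\lim_{y\to\infty}y^\beta\PP(a\varphi_i+\ip{\xi_i}v>y)
\]
exist. Moreover, $H_i(a,v)>0$ if $a+v_1>0$ and $b_i>0$ in some regime.

Return to the associated process. All entries of $A$ are positive, so all $g_i(z)$ are positive.

If $\beta>\kappa$, part 1 of Theorem \ref{TExpl} applies with $R(y)=y^{-\kappa}$.

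If $\beta<\kappa$, then $\EE|\Xi|^\beta<\infty$, and $y^\beta\PP(\varphi_i+\ip{\xi_i}v>y)\le K(1+|v|)^\beta$. By dominated convergence, part 3 applies with $h_i=\EE H_i(1,\Xi)$.

If $\beta=\kappa$, then for $|v|=1$
\[
\EE[\ip{\xi_i}v^\kappa;|\xi_i|\le y]=\EE\min(\ip{\xi_i}v,y)^\kappa+O(1)=(\kappa H_i(0,v)+o(1))\log y,
\]
and the left-hand side is $O(\log y)$ uniformly in $v$. By Lemma \ref{LT}, part 4 applies with $\ell(y)=\log y$ and $h_i=\kappa\int H_i(0,v)\sigma(dv)$. Some $h_i$ is positive, because $\int v_1^\kappa\sigma(dv)=l(e_1)>0$. \done

\textbf{Concluding remarks.} For $\beta>1$, Theorem \ref{TMain} reduces the tail problem for the branching process to the linear series $\Xi$ and one generation of reproduction. It does not determine the tail of $\Xi$ itself.

For $\beta\le1$, condition (\ref{star}) cannot simply be omitted. Under (\ref{means}), statement (b) holds with $R(y)=y^{-\kappa}$ and $l$ is positive, whereas Theorems \ref{TSmall} and \ref{TOne} show that $y^\kappa\PP_z(\Phi>y)$ need not have a positive limit. We have no criterion for $\beta\le1$ when both (\ref{star}) and (\ref{means}) fail.

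Conditions (\ref{suff}) and (\ref{nec}) coincide if every nonzero entry of $A$ is at least $c|A|$, in particular for one type or for finitely many regimes. In general a gap remains between them.

\begin{thebibliography}{99}

\bibitem{Afa} V.I. Afanasyev, On the maximum of a subcritical branching process in a random environment. \emph{Stochastic Process. Appl.} \textbf{93} (2001), 87--107.

\bibitem{AF} S. Asmussen, S. Foss, Regular variation in a fixed-point problem for single- and multiclass branching processes and queues. \emph{Adv. Appl. Probab.} \textbf{50A} (2018), 47--61.

\bibitem{vBE} B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} \textbf{36} (1965), 299--303.

\bibitem{BK} B. Basrak, P. Kevei, Limit theorems for branching processes with immigration in a random environment. arXiv:2002.00634.

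\bibitem{BGT} N.H. Bingham, C.M. Goldie, J.L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BD} D. Buraczewski, P. Dyszewski, Precise large deviation estimates for branching process in random environment. arXiv:1706.03874.

\bibitem{DK} E. Damek, B. Ko{\l}odziejek, Stochastic recursions: between Kesten's and Grincevi\v{c}ius--Grey's assumptions. arXiv:1701.02625.

\bibitem{DM} E. Damek, M. Matsui, Tails of bivariate stochastic recurrence equation with triangular matrices. arXiv:2110.04546.

\bibitem{Kes} H. Kesten, Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} \textbf{131} (1973), 207--248.

\bibitem{KKS} H. Kesten, M.V. Kozlov, F. Spitzer, A limit law for random walk in a random environment. \emph{Compositio Math.} \textbf{30} (1975), 145--168.

\bibitem{Kev1} P. Kevei, A note on the Kesten--Grincevi\v{c}ius--Goldie theorem. arXiv:1512.07262.

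\bibitem{Kev2} P. Kevei, Branching processes with immigration in a random environment -- the Grincevi\v{c}ius--Grey setup. arXiv:2401.03842.

\bibitem{MMPP} I. MacPhee, M. Menshikov, D. Petritis, S. Popov, Polling systems with parameter regeneration, the general case. \emph{Ann. Appl. Probab.} \textbf{18} (2008), 2131--2155.

\bibitem{dMT} A. de Meyer, J.L. Teugels, On the asymptotic behaviour of the distributions of the busy period and service time in $M/G/1$. \emph{J. Appl. Probab.} \textbf{17} (1980), 802--813.

\bibitem{Res} J.A.C. Resing, Polling systems and multitype branching processes. \emph{Queueing Systems} \textbf{13} (1993), 409--426.

\bibitem{Ros} H.P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.} \textbf{8} (1970), 273--303.

\bibitem{Vat} V.A. Vatutin, Polling systems and multitype branching processes in random environment counted by random characteristics. arXiv:0910.0943.

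\bibitem{Vat2} V.A. Vatutin, Multitype branching processes with immigration in random environment and polling systems. arXiv:1004.4973.

\end{thebibliography}

\end{document}
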